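# Tight Query Bounds for K-Medoids via Planted Covers and Bandit Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-medoids clusters data using only pairwise distances, and evaluating these is often its main expense. One medoid of $n$ points can be approximated within $1+\varepsilon$ from $O(n/\varepsilon^2)$ evaluations. For $k\ge2$ medoids the optimal number was unknown. We show that it is $\Theta(\min\{n^2,\ nk\varepsilon^{-2}\log(n/k)\})$, so adaptive sampling cannot improve on coresets. We also determine what is achievable in linear time. For every fixed $k\ge2$, metric $k$-median with specified candidate centers has linear-time approximation threshold exactly $1+2(1-1/k)^k$. For metric $k$-means the threshold is $1+8(1-1/k)^k$. All lower bounds are unconditional and apply to arbitrary randomized adaptive algorithms.

## 1 Introduction

K-medoids selects $k$ data points so that the total distance from the data to the nearest selected point is small. It needs no coordinates, and so applies to strings, trees and gene expression profiles. On such data a single distance can be expensive. A line of work therefore uses bandit methods to choose which distances to evaluate [3, 4, 24].

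For $k=1$, adaptivity is known to help. Indyk [16] finds a $(1+\varepsilon)$-approximate medoid from $O(n/\varepsilon^2)$ distances, avoiding the factor $\log n$ of a union bound. For $k\ge2$, coresets give $O(nk\varepsilon^{-2}\log n)$ [10], while the classical lower bound is $\Omega(nk)$ [15, 20]. This leaves two questions. Can adaptivity remove the logarithm when $k\ge2$? If not, how good a clustering can be found without it?

We answer both:

- We determine the number of distances needed for a $(1+\varepsilon)$-approximation, up to absolute constants, jointly in $n$, $k$ and $\varepsilon$.
- We show that every $k$-median ratio below $1+2(1-1/k)^k$ already needs $\Omega(nk\log(n/k))$ distances.
- We attain every larger ratio in time $O(n)$ for fixed $k$. To our knowledge, the best earlier linear-time ratio was $3+\varepsilon$. Both sides of this threshold extend to all powers of the distance.

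Sections 3.3 and 4.1 compare these results with earlier work.

## 2 Problem Formulation

**Definition 1 (Instance and Cost).** An instance consists of a data set $X$ and a candidate set $F$ in a metric space with distance $d$. Fix $z\ge1$. For nonempty $S\subseteq X\cup F$, let
$$\mathrm{cost}(S)=\sum_{x\in X}d(x,S)^z,\qquad \mathrm{OPT}=\min_{S\subseteq F,\ |S|\le k}\mathrm{cost}(S).$$
The case $z=1$ is *$k$-median* and $z=2$ is *$k$-means*. The case $z=1$, $F=X$ is *$k$-medoids*.

**Definition 2 (Query Complexity).** An algorithm knows the labels of $X$ and $F$ and may adaptively query the distance between any two points. It is an *$\alpha$-approximation* if, on each instance, with probability at least $2/3$ it returns at most $k$ candidates of cost at most $\alpha\,\mathrm{OPT}$. Let $Q_z(n,k,\alpha)$ be the least worst-case number of queries of such an algorithm on instances with at most $n$ points. Let $Q_{\rm med}(n,k,\alpha)$ be the same quantity for $k$-medoids.

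Running times count queries, random draws and real operations at unit cost. Logarithms are natural. For $k\ge2$ we write
$$\pi_k=(1-1/k)^k\in[1/4,\,1/e),\qquad \alpha_{k,z}=1+(3^z-1)\pi_k .$$

**Example 1 (A Hidden Pair).** Take a random binary matrix with $N$ rows, in which two hidden columns are nearly complementary. Rows are data and columns are candidates. A row and a column are at distance 1 if their entry is one, and 3 otherwise. All other distances are 2. For $z=1$ the hidden pair costs about $N$, and every other pair costs about $3N/2$. Yet each hidden column, viewed alone, has the same law as any other column.

Table 1 lists the earlier bounds known to us.

| Task | Earlier | This paper |
|---|---|---|
| Queries for ratio $1+\varepsilon$ | $\Omega(nk)$, $O(nk\varepsilon^{-2}\log n)$ | $\Theta(\min\{n^2,nk\varepsilon^{-2}\log(n/k)\})$ |
| Linear-time $k$-median | $3+\varepsilon$ | threshold $1+2\pi_k$ |
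| Linear-time $k$-means | $9+\varepsilon$ | threshold $1+8\pi_k$ |
| Linear-time 2-medoids | $2+\varepsilon$ | threshold $3/2$ |

*Table 1: Bounds for $k\ge2$ in general metrics.*

### 2.1 Limits of Existing Lower Bounds; Definition of the Linear Threshold

Coresets in general metrics need $\Omega(k\varepsilon^{-2}\log n)$ points [6]. This does not give a query bound: the logarithm is present in coreset size even for $k=1$, where Indyk's algorithm avoids it. Standard bandit lower bounds transfer only to algorithms that compare a candidate with uniformly random data points, as noted in [4]. Our bounds let the algorithm choose both ends of every query.

**Definition 3 (Linear Threshold).** For fixed $k$, the linear-query threshold is the infimum of the ratios achievable with $O(n)$ queries. The linear-time threshold is defined in the same way.

## 3 Results on Query Complexity

This section has two parts:

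- A lower bound for a statistical problem, planted cover recovery.
- Its consequences for clustering.

### 3.1 Planted Covers

Let $P^{\rm ind}$ be the law of $k$ independent Bernoulli$(1/k)$ bits. Let $P^{\rm one}$ be uniform on the $k$ unit vectors. The two laws have the same marginals.

**Definition 4 (Planted Cover).** Let $0<\eta\le1/32$ and $0<\rho\le1-\eta$. A binary matrix $M$ has $k$ blocks of $b$ columns, and
$$N=\lceil \eta^{-2}\rho^{-2}k\log b\rceil$$
rows. The planted set $\theta$ has one column from each block, chosen independently and uniformly. Under $\mathbb P_\theta$ the rows are independent. In each row the planted entries have law $(1-\rho)P^{\rm ind}+\rho P^{\rm one}$, and all other entries are independent Bernoulli$(1/k)$.

**Theorem 1 (Planted Cover Recovery).** *For every $\eta$ there are $c>0$ and $b_0$ such that the following holds for all $k\ge2$, $b\ge b_0$ and $\rho\in(0,1-\eta]$. If a randomized adaptive algorithm always reads at most $cNkb$ entries and outputs a set $S$ of at most $k$ columns, then $\mathbb E|S\cap\theta|\le\eta k$.*

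So recovering even a small part of $\theta$ requires reading a constant fraction of the matrix. The difficulty is that partial knowledge of $\theta$ helps an algorithm find more of it. We stop the algorithm once it has seen a small fraction of the planted entries. A second moment bound then shows that, up to this time, it reads planted columns hardly more often than other columns. Hence it is rarely stopped. The proof is in Appendix A.

### 3.2 Query Bounds

**Theorem 2 (Query Complexity of K-Medoids).** *There is an absolute constant $C$ such that, for $k\ge2$, $n\ge Ck$ and $0<\varepsilon\le1/100$,*
$$Q_{\rm med}(n,k,1+\varepsilon)=\Theta\!\left(\min\left\{n^2,\ \frac{nk\log(n/k)}{\varepsilon^2}\right\}\right).$$
*The implied constants are absolute. The same holds for $Q_1$.*

The lower bound is the new part (Appendix B.1). The upper bound is a standard sampling argument, included in Appendix C.1. It bounds queries, not running time.

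The logarithm persists up to much larger ratios.

**Theorem 3 (Lower Bounds at Constant Ratios).** *For $z\ge1$ and $0<\varepsilon<1/2$ there are $c,C>0$ such that, for all $k\ge2$ and $n\ge Ck$,*

1. $Q_z(n,k,\alpha_{k,z}-\varepsilon)\ge c\,nk\log(n/k)$,
2. $Q_{\rm med}(n,k,3/2-\varepsilon)\ge c\,n\log n$.

The proof is in Appendix B.2. In the instances for part 2, the optimum is unique and every other solution is worse by a factor close to $3/2$. A constant gap therefore does not make the optimal medoids identifiable in linear time.

### 3.3 Related Work

Meddit [3] and BanditPAM [24] use $O(n\log n)$ distances under assumptions on the data. Baharav and Tse [4] and Tiwari et al. [24] raise the question of matching lower bounds. Theorem 2 settles the worst-case question for finding a near-optimal solution. It does not concern the different task of reproducing the local search path of PAM.

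Karthik et al. [18] show, under the Strong Exponential Time Hypothesis, that sufficiently accurate 2-median needs nearly quadratic time. Our bounds are smaller, but they are unconditional and reach the exact threshold ratio.

The partition structure behind $P^{\rm one}$ comes from Feige [9]. The reduction from coverage to clustering is that of Guha and Khuller [14]. For $k=2$, planted cover is a form of Valiant's light bulb problem [25]. Related lower bounds concern correlation detection with limited memory [7] and adaptive probing for planted cliques [22]. Truncated second moments and the entropy inequality used in Appendix A are standard tools.

## 4 Clustering in Linear Time

Estimating the cost of every candidate needs $\log n$ samples per candidate. Selecting one nearly best candidate needs only a constant number on average.

**Fact 1 (Median Elimination [8]).** *Given $K$ arms with rewards in $[0,1]$, one can find, with probability at least $1-\beta$, an arm whose mean is within $\zeta$ of the largest. This takes $O(K\zeta^{-2}\log(2/\beta))$ independent pulls.*

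With linear-time median finding, the remaining work is of the same order. We reduce clustering to a number of such selections that does not depend on $n$.

**Bounded losses.** We first find $O(k)$ anchors $A\subseteq X$ with $\Lambda=\mathrm{cost}(A)=O(\mathrm{OPT})$ (Lemma 4). Let $a(x)$ be the anchor nearest to $x$, and let $w_a$ count the points assigned to $a$. Define
$$\Gamma^{1/z}=\Lambda^{1/z}+\min_{S\subseteq F,\,|S|\le k}\Big(\sum_a w_a\,d(a,S)^z\Big)^{1/z}.\tag{1}$$
If $\Gamma=0$, the minimizer has cost zero and we return it. Otherwise set
$$u(x)=d(x,a(x))+5\big(\Gamma/w_{a(x)}\big)^{1/z},\qquad U=\sum_x u(x)^z,$$
$$\nu(x)=u(x)^z/U,\qquad \varphi_x(r)=\min\{1,r/u(x)\}^z .$$
We minimize the bounded risk $\mathcal E(S)=\mathbb E_{x\sim\nu}\,\varphi_x(d(x,S))$.

**Guesses.** A guess is a list of points $\ell_i\in X$ and radii $\hat R_i$, for $1\le i\le k$. It defines
$$F_i=\{f\in F:d(f,\ell_i)\le\hat R_i\},\qquad h(x)=\min_i\varphi_x\big(d(x,\ell_i)+\hat R_i\big).$$
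If $S$ meets every $F_i$, then $\varphi_x(d(x,S))\le h(x)$.

**Rewards.** Given distributions $\mu_i$ on $F_i$, let
$$p_\mu(x,s)=\frac1k\sum_i\mu_i\{f:\varphi_x(d(x,f))\le s\},$$
$$g_\mu(x,f)=\int_0^{h(x)}\mathbf 1\{\varphi_x(d(x,f))\le s\}\,\big(1-p_\mu(x,s)\big)^{k-1}ds\ \in[0,1].$$
Pulling arm $f$ draws $x\sim\nu$ and returns $g_\mu(x,f)$.

**Algorithm 1.** Set $\eta=\varepsilon/(C_zk)$ for a large constant $C_z$. Set $t=\lceil40k/\eta\rceil$, $\gamma=\eta/k^2$ and $T=\lceil\gamma^{-1}\log(1/\eta)\rceil$.

1. Compute $A$, $\Gamma$, $u$ and $\nu$.
2. Draw independent samples $Y,Y'$ of size $t$ from $\nu$. Let $\mathcal R=\{j\,u(y)/t: y\in Y',\ j=0,\dots,t\}\cup\{\infty\}$.
3. For each guess in $(Y\times\mathcal R)^k$ with all $F_i$ nonempty:
   - Start each $\mu_i$ at a point mass in $F_i$.
   - Repeat $T$ times. Select $f_i\in F_i$ for every $i$ by Fact 1, with $\zeta=\eta/k$ and $\beta=1/(20kT)$. Then replace every $\mu_i$ by $(1-\gamma)\mu_i+\gamma\delta_{f_i}$.
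   - Compute the exact cost of every tuple in $\prod_i\operatorname{supp}\mu_i$.
4. Return the cheapest tuple.

### 4.1 Guarantees and Related Work

**Theorem 4 (Linear-Time Approximation).** *Fix $z\ge1$. For $k\ge2$ and $0<\varepsilon\le1$, Algorithm 1 is an $(\alpha_{k,z}+\varepsilon)$-approximation and runs in time $(k/\varepsilon)^{O(k)}\,n$.*

The proof is in Appendix C.2. Together with Theorem 3 it gives the thresholds.

**Corollary 1.** *For every fixed $k\ge2$ and $z\ge1$, the linear-time and linear-query thresholds both equal $1+(3^z-1)(1-1/k)^k$. For 2-medoids both equal $3/2$.*

Goyal, Jaiswal and Kumar [13] obtain the earlier linear-time ratios in Table 1. Cohen-Addad et al. [5] obtain $1+2/e+\varepsilon$ for $k$-median and $1+8/e+\varepsilon$ for $k$-means in time $f(k,\varepsilon)n^{O(1)}$. Guessing a nearby point and a radius for each center is their idea. Their coreset and their list of radii both grow with $n$, and we remove both dependences.

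A recent manuscript [21] gives $1+2/e+\varepsilon$ in polynomial time. Anand and Lee [2] give about $1.546$ for $k$-medoids in parameterized time. Neither gives a linear query bound.

Our caps $u(x)$ are sensitivity bounds in the sense of [19]. The rounding inequality is that of Goemans and Williamson [12], and the update is the Frank–Wolfe step [11]. Karimi et al. [17] also optimize a relaxation of coverage from samples.

## 5 Conclusions

With two or more medoids, the sampling bound $nk\varepsilon^{-2}\log(n/k)$ is optimal until it reaches $n^2$. For fixed $k$ and specified candidates, the logarithm disappears exactly above the ratio $\alpha_{k,z}$. Two questions remain open. (i) When $F=X$ and $k\ge3$, our results only place the $k$-medoids threshold in $[3/2,\,1+2\pi_k]$. (ii) We do not know whether $O_\varepsilon(nk)$ queries give ratio $1+2/e+\varepsilon$ when $k$ grows with $n$.

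## Appendix A. Planted Cover Analysis

We prove Theorem 1 in four stages:

- Compute the likelihood ratio of one new entry (A.1).
- Reduce to a stopped run (A.2).
- Bound a second moment for the stopped run (A.3).
- Change measure to a matrix with nothing planted (A.4).

Let $\mathbb P_0$ make all entries independent Bernoulli$(1/k)$. Fix
$$D=\frac e\eta,\qquad \delta=\Big(\frac{\eta^2}{24D^2}\Big)^2,\qquad c=\frac{\eta}{5\,\big(1+(2+D)/\delta\big)} .$$
Throughout, $b$ is large in terms of $\eta$ alone. We use $N\ge k\log b$ and $\rho^2N\le2\eta^{-2}k\log b$.

### A.1 Likelihood Ratios

Take $j$ planted entries of one row and a pattern for them with $o$ ones. Its probability under $P^{\rm one}$, divided by its probability under $P^{\rm ind}$, is
$$\lambda(j,0)=\frac{1-j/k}{(1-1/k)^j},\qquad \lambda(j,1)=(1-1/k)^{-(j-1)},\qquad \lambda(j,o)=0\quad(o\ge2).$$
For the mixture, the ratio is $\lambda_\rho=1-\rho+\rho\lambda\ge\eta$. For $o\le j<k$ define
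$$\xi(j,o)=\frac{\lambda_\rho(j+1,o+1)}{\lambda_\rho(j,o)}-1 .$$

**Proposition 1 (One Entry).** *Given such a pattern, another planted entry of the row equals one with probability $(1+\xi)/k$. Revealing its value $y$ multiplies the likelihood ratio by $1+\xi\,\frac{ky-1}{k-1}$. Moreover,*
$$|\xi(j,o)|\le D\rho\min\{1,\ j/k+o\}.$$

*Proof.* The first two claims follow from the definition of conditional probability. The difference $\lambda(j+1,o+1)-\lambda(j,o)$ equals $(j/k)(1-1/k)^{-j}$ for $o=0$, equals $-(1-1/k)^{-(j-1)}$ for $o=1$, and vanishes otherwise. Now use $(1-1/k)^{-(k-1)}\le e$ and $\lambda_\rho\ge\eta$. ∎

### A.2 The Stopped Run

Fix the algorithm's random bits. Make it finish by reading all entries of its output columns, and let it never repeat a read. For $b\ge1/c$, it then reads at most $2cNkb$ entries of any matrix. Let $J$ be the number of planted entries it reads. Since $J\ge N|S\cap\theta|$, it suffices to prove $\mathbb EJ\le\eta Nk$.

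Let $J_t$ count the planted entries among the first $t$ reads, and let $O_t$ count the ones among these entries. Put $W_t=J_t/k+O_t$. Let $\tau$ be the first time with $W_t\ge\delta N$, or the halting time if there is no such time.

**Lemma 1 (Reduction to the Stopped Run).** $\ \mathbb EJ\le\big(1+(2+D)/\delta\big)\,\mathbb EJ_\tau$.

*Proof.* By Proposition 1, each planted read returns one with conditional probability at most $(1+D)/k$. Hence $\mathbb EW_\tau\le(2+D)\,\mathbb EJ_\tau/k$. Markov's inequality gives
$$\mathbb P(W_\tau\ge\delta N)\le\frac{(2+D)\,\mathbb EJ_\tau}{\delta Nk}.$$
On this event $J\le Nk$. Off it, $J=J_\tau$. ∎

### A.3 A Second Moment Bound

Let $s=\lceil kb^{-1/4}\rceil$. Fix a set $\phi$ of $s$ columns from distinct blocks. Let $\mathcal F_t$ be generated by the full contents of $\phi$ and the first $t$ answers. This extra information is used only in the analysis.

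Call $\phi$ *typical* if its columns contain at most $2Ns/k$ ones. For $\theta\supseteq\phi$, let $\sigma=\sigma(\theta,\phi)$ equal $\tau$ if $\phi$ is typical, and $0$ otherwise. This is a stopping time for $(\mathcal F_t)$.

An atom of $\mathcal F_t$ specifies the values of a set of entries. The likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ on $\mathcal F_t$ is therefore
$$L^\theta_t=\prod_{r=1}^N\lambda_\rho\big(j_r(t),o_r(t)\big).$$
Here $j_r(t)$ counts the planted entries of row $r$ known in $\mathcal F_t$, and $o_r(t)$ counts the ones among them. The initial value $L_0$ is the same for all $\theta\supseteq\phi$.

Let $\bar L_\phi$ be the average of $L^\theta_{\sigma(\theta,\phi)}$ over $\theta\supseteq\phi$. By optional stopping, $\mathbb E_0\bar L_\phi=1$.

**Lemma 2 (Second Moment).** $\ \log\mathbb E_0\bar L_\phi^2\le s\kappa_b$, *where* $\kappa_b=b^{-1/4}(1+8\eta^{-2}\log b)$.

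*Proof.* **The initial value.** We have $\mathbb E_0L_0^2=(1+\rho^2\chi)^N$, where $\chi$ is the variance of $\lambda(s,\cdot)$ under $P^{\rm ind}$. Thus
$$\chi=(1-s/k)\,\lambda(s,0)+(s/k)\,\lambda(s,1)-1 .$$
Bernoulli's inequality gives $\lambda(s,0)\le1$. Also
$$\lambda(s,1)\le e^{(s-1)/(k-1)}\le1+\frac{2(s-1)}{k-1}\le1+4b^{-1/4}.$$
So $\chi\le4(s/k)b^{-1/4}$, and
$$\log\mathbb E_0L_0^2\le8\eta^{-2}s\,b^{-1/4}\log b.\tag{2}$$

**One column.** If step $t\le\sigma$ reads row $r$ of a column in $\theta\setminus\phi$, put $\xi_t=\xi(j_r(t-1),o_r(t-1))$. Otherwise put $\xi_t=0$. This sequence is predictable.

Fix $f\in\theta\setminus\phi$ and suppose $\sigma\ge1$. The reads of $f$ concern distinct rows. The counts $j_r,o_r$ are nondecreasing, and
$$\sum_r\Big(\frac{j_r(\sigma-1)}k+o_r(\sigma-1)\Big)\le W_{\sigma-1}+\frac{3Ns}k\le\Big(\delta+\frac3k+3b^{-1/4}\Big)N .$$
Also, $f$ is read at most $J_\sigma\le\delta Nk+1$ times up to $\sigma$. Proposition 1 now gives
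$$\sum_{t\text{ reading }f}\xi_t^2\le D^2\rho^2N\min\Big\{\delta+\frac3k+3b^{-1/4},\ \ \delta k+\frac1N\Big\}.$$
Since $\min\{3/k,\delta k\}\le\sqrt{3\delta}$, the minimum is at most $3\sqrt\delta$ for large $b$. By the choice of $\delta$,
$$\frac1{k-1}\sum_{t\text{ reading }f}\xi_t^2\le12D^2\eta^{-2}\sqrt\delta\,\log b=\tfrac12\log b.\tag{3}$$
This also holds when $\sigma=0$.

**Two planted sets.** Take $\theta,\theta'\supseteq\phi$, and use primes for quantities defined from $\theta'$. Under $\mathbb P_0$, for a fresh entry $y$, the variable $(ky-1)/(k-1)$ has mean zero and variance $1/(k-1)$. So step $t$ multiplies $L^\theta_{t\wedge\sigma}L^{\theta'}_{t\wedge\sigma'}$ by a factor with conditional mean $1+\xi_t\xi'_t/(k-1)$. Hence
$$L^\theta_{t\wedge\sigma}\,L^{\theta'}_{t\wedge\sigma'}\,\exp\Big(-\frac1{k-1}\sum_{i\le t}\xi_i\xi_i'\Big)$$
is a supermartingale.

Only columns of $(\theta\cap\theta')\setminus\phi$ contribute to the sum. By Cauchy–Schwarz and (3), each contributes at most $\frac12\log b$ after division by $k-1$. Therefore
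$$\mathbb E_0\big[L^\theta_\sigma L^{\theta'}_{\sigma'}\big]\le b^{|(\theta\cap\theta')\setminus\phi|/2}\ \mathbb E_0L_0^2 .$$
Averaging over independent uniform $\theta,\theta'\supseteq\phi$ gives
$$\mathbb E_0\bar L_\phi^2\le(1+b^{-1/2})^k\,\mathbb E_0L_0^2\le e^{sb^{-1/4}}\,\mathbb E_0L_0^2 .$$
Combine this with (2). ∎

### A.4 Proof of Theorem 1

Choose a uniform $s$-subset $I$ of the blocks, independently of $(\theta,M)$. Let $\phi$ consist of the planted columns in these blocks. Let $J^\phi_t$ count the algorithm's reads in $\phi$ up to time $t$. By independence, $\mathbb EJ^\phi_\tau=(s/k)\,\mathbb EJ_\tau$.

In one row, the number of ones in $\phi$ has mean $s/k$ and variance at most $s/k$. This holds under both mixture components, and hence under the mixture. By Chebyshev's inequality, $\phi$ is atypical with probability at most $k/(Ns)\le1/\log b$. Thus
$$\frac sk\,\mathbb EJ_\tau\le\mathbb EJ^\phi_\sigma+\frac{Ns}{\log b}.\tag{4}$$

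Let $v_f\in[0,1]$ be the fraction of column $f$ read in the complete run. It is a function of $M$ alone. Put $V_\phi=\sum_{f\in\phi}v_f$. Since $J^\phi_\sigma$ is $\mathcal F_\sigma$-measurable,
$$\mathbb E_\theta J^\phi_\sigma=\mathbb E_0\big[L^\theta_\sigma J^\phi_\sigma\big]\le N\,\mathbb E_0\big[L^\theta_\sigma V_\phi\big].$$

Write $\mathbb E_*$ for expectation when $M\sim\mathbb P_0$ and $\phi$ is uniform and independent of $M$. For any positive density $L$, Jensen's inequality gives
$$\mathbb E_*[LV]\le\mathbb E_*[L\log L]+\log\mathbb E_*e^V\le\log\mathbb E_*L^2+\log\mathbb E_*e^V.$$
Averaging over $\theta$ and $\phi$ and using Lemma 2, we get
$$\frac1N\,\mathbb EJ^\phi_\sigma\le\mathbb E_*\big[\bar L_\phi V_\phi\big]\le s\kappa_b+\log\mathbb E_*e^{V_\phi}.\tag{5}$$

Fix $M$, and let $\bar v_i$ be the average of $v_f$ over block $i$. The query budget gives $\frac1k\sum_i\bar v_i\le2c$. Using $e^v\le1+2v$ on $[0,1]$ and then Maclaurin's inequality,
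$$\mathbb E_\phi\, e^{V_\phi}\le\mathbb E_I\prod_{i\in I}(1+2\bar v_i)\le(1+4c)^s.$$
With (4) and (5), for large $b$,
$$\frac{\mathbb EJ_\tau}{Nk}\le4c+\kappa_b+\frac1{\log b}\le5c .$$
Lemma 1 and the choice of $c$ give $\mathbb EJ\le\eta Nk$. ∎

## Appendix B. From Planted Covers to Clustering

For a set $S$ of columns, let $\mathrm{unc}(S)$ be the fraction of rows with no one in $S$.

**Lemma 3 (Uncovered Rows).** *For large $b$, with probability at least $0.95$, every set $S$ of at most $k$ columns satisfies*
$$\big|\mathrm{unc}(S)-(1-1/k)^{|S|}\,\lambda_\rho(|S\cap\theta|,0)\big|\le\eta\rho.\tag{6}$$
*On this event, if $|S|=k-t$ and $|S\cap\theta|\le4\eta k$, then*
$$\mathrm{unc}(\theta)\le(1-\rho)\pi_k+\eta\rho,\qquad \mathrm{unc}(S)\ge\pi_k+\frac t{8k}-3\eta\rho.\tag{7}$$

*Proof.* The quantity subtracted in (6) is the mean of $\mathrm{unc}(S)$. By Hoeffding's inequality, each set fails with probability at most $2e^{-2N\eta^2\rho^2}\le2b^{-2k}$. There are at most $(eb)^k$ sets, which proves (6).

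Next, $\lambda_\rho(k,0)=1-\rho$ and $\lambda_\rho(j,0)\ge1-\rho j/k$. Hence
$$\mathrm{unc}(S)\ge\pi_k(1+t/k)(1-4\eta\rho)-\eta\rho.$$
Now use $1/4\le\pi_k\le1/2$. ∎

In each reduction below, every binary matrix defines a metric, and a distance query reads at most one entry. Suppose an algorithm makes at most $cNkb$ queries. By Theorem 1 and Markov's inequality, its output contains at most $4\eta k$ planted columns with probability at least $3/4$. So (7) applies to its output columns with probability at least $0.7$.

### B.1 Lower Bound in Theorem 2

Set
$$\eta=\frac1{32},\qquad b=\Big\lfloor\frac n{64k}\Big\rfloor,\qquad \rho=\max\Big\{50\varepsilon,\ 64\sqrt{\frac{k\log b}n}\Big\}.$$
When $n/k$ is large, $\rho\le1/2$ and $N\le n/4+1\le n/2$.

Create one point for each column and $\lfloor n/(2N)\rfloor$ points for each row. The number $R$ of row points lies in $[n/4,n/2]$. Thus $R\ge16kb$, and there are at most $n$ points in all. A row point and a column are at distance 1 if their entry is one. All other pairs of distinct points are at distance 2. This is a metric, and every point is a candidate.

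**Row points as medoids.** In any $t\le k$ distinct rows, the number of ones outside $\theta$ is binomial with mean at most $tb$. By the exponential Markov inequality, it exceeds $2tb+y$ with probability at most $e^{-y}$. Take $y=2k\log(eN/k)$ and a union bound over at most $(eN/k)^k$ sets of rows. Adding the $k$ planted columns, we find that with probability at least $0.99$, any $t\le k$ row points are at distance 1 from at most
$$2tb+3k\log(eN/k)$$
columns.

We have $2tb\le Rt/(8k)$. Also $\rho R\ge\rho N\ge32\sqrt{Nk\log b}$. For $\log b\ge9$ this gives
$$3k\log(eN/k)\le6\sqrt{Nk}\le\rho R/16 .$$

**Cost of the output.** We may assume that the output $S$ has exactly $k$ points. Let it consist of $t$ row points and a set $S'$ of $k-t$ columns. Its cost is $2(R+kb-k)$ minus the number of points at distance exactly 1 from $S$. With probability at least $0.69$, (7) and the bounds above give
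$$\mathrm{cost}(S)-\mathrm{cost}(\theta)\ge R\big(\mathrm{unc}(S')-\mathrm{unc}(\theta)\big)-\frac{Rt}{8k}-\frac{\rho R}{16}\ge\frac{\rho R}{16}.$$
The last step uses $\pi_k-4\eta\ge1/8$. Since $\mathrm{cost}(\theta)\le3R$, the approximation ratio is at least $1+\rho/48>1+\varepsilon$.

A $(1+\varepsilon)$-approximation therefore needs more than
$$cNkb=\Omega\big(n\min\{n,\ k\varepsilon^{-2}\log(n/k)\}\big)$$
queries. ∎

### B.2 Proof of Theorem 3

In both parts take $\rho=1-\eta$. Put a row point and a column at distance 1 if their entry is one, and 3 otherwise. Put distinct points of the same kind at distance 2. This is a metric, because $2\le1+1$ and $3\le2+1$.

**Part 1.** Let $b=\lfloor n/(2k)\rfloor$. Let $X$ be the rows and $F$ the columns. When $n/k$ is large, $N\le n/2$. We have
$$\mathrm{cost}(S)=N\big(1+(3^z-1)\,\mathrm{unc}(S)\big).$$
With at most $cNkb$ queries, (7) shows that with probability at least $0.7$ the ratio is at least
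$$\frac{1+(3^z-1)(\pi_k-3\eta)}{1+2(3^z-1)\eta}.$$
For small $\eta=\eta(\varepsilon,z)$ this exceeds $\alpha_{k,z}-\varepsilon$ for every $k$. Finally, $Nkb=\Omega(nk\log(n/k))$.

**Part 2.** First let $k=2$ and $b=\lfloor\eta n/8\rfloor$. Replicate the rows as in B.1, so that $R\in[n/4,n/2]$ and $2b\le\eta R$. Every point is both a data point and a candidate. Note that $\lambda_\rho(0,0)=\lambda_\rho(1,0)=1$. On the event (6):

- The planted pair costs at most $R(1+4\eta)+4b\le R(1+6\eta)$.
- Any other pair of columns has $\mathrm{unc}\ge1/4-\eta$, and so costs at least $R(3/2-2\eta)$.
- A solution with at most one column has $\mathrm{unc}\ge1/2-\eta$. Each uncovered row point that is not a medoid pays at least 2. The cost is at least $R(3/2-\eta)-4$.

For small $\eta$ and large $n$, only $\theta$ has ratio at most $3/2-\varepsilon$. By Theorem 1, an algorithm with at most $2cNb=\Theta(n\log n)$ queries outputs $\theta$ with probability at most $\eta$.

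For $2<k\le n/4$, add $k-2$ points at distance $10n$ from all other points. Since $\mathrm{OPT}\le3n$, every $3/2$-approximation contains all of them. Its remaining medoids must solve the instance above. ∎

## Appendix C. Proofs for the Algorithms

Constants in this appendix may depend on $z$. Let $C^*=\{c_1,\dots,c_k\}$ be an optimal solution, listed with repetition if necessary.

### C.1 Anchors and the Upper Bound in Theorem 2

The following is the adaptive sampling argument of [1].

**Lemma 4 (Anchors).** *In time $O(nk)$ one can find $A\subseteq X$ with $|A|=O(k)$ such that $\mathrm{cost}(A)\le2\cdot5^z\,\mathrm{OPT}$ with probability at least $0.95$.*

*Proof.* Start from any point. Repeatedly add $x$ with probability proportional to $d(x,A)^z$, stopping if the cost is zero.

For a nonempty optimal cluster $P_i$, let $r_i^z$ be the average of $d(x,c_i)^z$ over $P_i$, and let $\Delta_i=d(c_i,A)$. By Minkowski's inequality, $P_i$ contributes at most $|P_i|(\Delta_i+r_i)^z$ to $\mathrm{cost}(A)$. Call $P_i$ *settled* if $\Delta_i\le4r_i$. Settled clusters contribute at most $5^z\,\mathrm{OPT}$ in total. So while $\mathrm{cost}(A)>2\cdot5^z\,\mathrm{OPT}$, the next point lies in an unsettled cluster with probability at least $1/2$.

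An unsettled cluster contributes at most $|P_i|(5\Delta_i/4)^z$. At least half its points are within $2r_i$ of $c_i$. Each of these has $d(x,A)\ge\Delta_i/2$, and choosing one settles the cluster. Thus each such step settles a cluster with probability at least $\frac14(2/5)^z$. The expected number of these steps is at most $4(5/2)^zk$. By Markov's inequality, twenty times as many steps suffice. ∎

*Proof of the upper bound in Theorem 2.* Here $z=1$. Draw $x$ with probability $d(x,a(x))/\Lambda$. Then
$$\mathrm{cost}(S)=\sum_aw_a\,d(a,S)+\Lambda\,\mathbb E_x\frac{d(x,S)-d(a(x),S)}{d(x,a(x))},$$
where the last term is omitted if $\Lambda=0$. The fraction lies in $[-1,1]$, and there are at most $(en/k)^k$ solutions.

By Hoeffding's inequality, $O(\varepsilon^{-2}k\log(en/k))$ draws estimate all these expectations within $\varepsilon/20$, with probability at least $0.95$. When $\Lambda\le10\,\mathrm{OPT}$, every cost is then estimated within $\varepsilon\,\mathrm{OPT}/2$. Query all distances from the anchors and the sample to $F$, and minimize the estimate. Querying all pairs instead gives the bound $n^2$. ∎

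### C.2 Proof of Theorem 4

Condition on the event of Lemma 4. We show in turn that capping is harmless, that some guess is good, and that the selections optimize this guess.

**Lemma 5 (Capping).** *We have $\mathrm{OPT}\le\Gamma=O(\mathrm{OPT})$ and $U=O(k\,\mathrm{OPT})$. Every $S$ satisfies $U\mathcal E(S)\le\mathrm{cost}(S)$, with equality whenever $U\mathcal E(S)<4^z\Gamma$.*

*Proof.* By Minkowski's inequality, $\mathrm{cost}(S)^{1/z}$ and $(\sum_aw_a\,d(a,S)^z)^{1/z}$ differ by at most $\Lambda^{1/z}$. This gives the bounds on $\Gamma$. Also $U\le2^{z-1}(\Lambda+5^z|A|\Gamma)$.

By definition, $U\mathcal E(S)=\sum_x\min\{d(x,S),u(x)\}^z$. Suppose $d(x,S)>u(x)$ for some $x$. Put $a=a(x)$ and $r=5(\Gamma/w_a)^{1/z}$. Then $d(a,S)>r$, so each of the $w_a$ points $y$ assigned to $a$ satisfies
$$\min\{d(y,S),u(y)\}+d(y,a)\ge r.$$
Minkowski's inequality gives $(U\mathcal E(S))^{1/z}+\Lambda^{1/z}\ge5\Gamma^{1/z}$. Since $\Lambda\le\Gamma$, we get $U\mathcal E(S)\ge4^z\Gamma$. ∎

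**Lemma 6 (A Good Guess).** *With probability at least $0.95$, some guess has $c_i\in F_i$ for all $i$, and*
$$\mathbb E_\nu h\le3^z\,\mathcal E(C^*)+(z+1)\eta .$$

*Proof.* Let $\ell_i$ be a point of $Y$ nearest to $c_i$, and let $R_i=d(\ell_i,c_i)$. Let $v_i$ be the least value $u(y)\ge R_i$ with $y\in Y'$. Round $R_i$ up to a multiple $\hat R_i$ of $v_i/t$. If there is no such $y$, put $v_i=\hat R_i=\infty$. Then $\hat R_i\in\mathcal R$ and $c_i\in F_i$.

Call $x$ *exceptional* if, for some $i$, either $d(x,c_i)<R_i$ or $R_i\le u(x)<v_i$. Consider a fresh $x\sim\nu$. The first event makes $x$ the strictly nearest to $c_i$ among $t+1$ independent points. Given $Y$, the second makes $x$ the strict minimizer of $u$ among those of $t+1$ independent points that have $u\ge R_i$. Each event thus has probability at most $1/(t+1)$. By Markov's inequality, with probability at least $0.95$ the exceptional points have $\nu$-mass at most $40k/t\le\eta$.

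Let $x$ be unexceptional, with nearest optimal center $c_i$. Then
$$d(x,\ell_i)+R_i\le d(x,c_i)+2R_i\le3\,d(x,c_i).$$
If $u(x)<R_i$, replacing $R_i$ by $\hat R_i$ leaves $\varphi_x(d(x,\ell_i)+R_i)=1$ unchanged. Otherwise $u(x)\ge v_i$, and the replacement adds at most $z/t$, because $\varphi_x$ is $z/u(x)$-Lipschitz. Hence
$$h(x)\le3^z\varphi_x(d(x,C^*))+z\eta.$$
For exceptional points use $h\le1$. ∎

**Lemma 7 (Optimizing a Guess).** *For the guess of Lemma 6, with probability at least $0.95$ the algorithm evaluates a tuple $S$ with*
$$\mathcal E(S)\le\alpha_{k,z}\,\mathcal E(C^*)+(z+4)\eta .$$

*Proof.* Define the convex function
$$\Psi(\mu)=\mathbb E_{x\sim\nu}\int_0^{h(x)}\big(1-p_\mu(x,s)\big)^k\,ds\ \in[0,1].$$

**Rounding.** Form $S$ by drawing independently from each $\mu_i$. The loss $\varphi_x(d(x,S))$ never exceeds $h(x)$. By the AM–GM inequality, it exceeds $s$ with probability at most $(1-p_\mu(x,s))^k$. So some tuple in $\prod_i\operatorname{supp}\mu_i$ has $\mathcal E(S)\le\Psi(\mu)$.

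**The comparator.** Let $\mu^*_i=\delta_{c_i}$. For $s\ge\varphi_x(d(x,C^*))$ we have $p_{\mu^*}(x,s)\ge1/k$. By Lemma 6,
$$\Psi(\mu^*)\le\mathcal E(C^*)+\pi_k\big(\mathbb E_\nu h-\mathcal E(C^*)\big)\le\alpha_{k,z}\,\mathcal E(C^*)+(z+1)\eta.$$

**Progress.** All $kT$ selections succeed with probability at least $0.95$. Assume that they do. In one iteration let $g(f)=\mathbb E_\nu\, g_\mu(x,f)$, and let $g(\mu_i)$ be its average under $\mu_i$. The derivative of $\Psi$ from $\mu$ towards $\mu'$ is $-\sum_i\big(g(\mu'_i)-g(\mu_i)\big)$. Convexity and the selection guarantee give
$$\sum_i\big(g(f_i)-g(\mu_i)\big)\ge\sum_i\big(g(c_i)-g(\mu_i)\big)-\eta\ge\Psi(\mu)-\Psi(\mu^*)-\eta .$$
The second derivative of $(1-p)^k$ is at most $k^2$ on $[0,1]$, and an update changes each $p_\mu(x,s)$ by at most $\gamma$. The updated $\mu^+$ therefore satisfies
$$\Psi(\mu^+)-\Psi(\mu^*)\le(1-\gamma)\big(\Psi(\mu)-\Psi(\mu^*)\big)+\gamma\eta+k^2\gamma^2/2 .$$
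The last two terms sum to at most $2\gamma\eta$. After $T$ iterations the difference is at most $(1-\gamma)^T+2\eta\le3\eta$. ∎

**Approximation ratio.** The events of Lemmas 4, 6 and 7 all hold with probability at least $0.85$. For large enough $C_z$, the tuple of Lemma 7 then satisfies
$$U\mathcal E(S)\le\alpha_{k,z}\,\mathrm{OPT}+(z+4)\eta U\le(\alpha_{k,z}+\varepsilon)\,\mathrm{OPT}\le3^z\Gamma .$$
By Lemma 5, $U\mathcal E(S)$ is its true cost. The returned tuple costs no more.

**Running time.** We compute (1) by trying all $k^{|A|}$ assignments of anchors to clusters and choosing the best candidate for each cluster. This takes time $k^{O(k)}n$. After $O(n)$ preprocessing, a draw from $\nu$ takes constant time [23].

There are $(k/\varepsilon)^{O(k)}$ guesses. Each makes $kT$ selections of $\mathrm{poly}(k/\varepsilon)\,n$ pulls. Each $\mu_i$ has at most $T+1$ support points, so a pull takes time $\mathrm{poly}(k/\varepsilon)$. Finally, each guess evaluates at most $(T+1)^k$ tuples, in time $O(nk)$ each. The total is $(k/\varepsilon)^{O(k)}\,n$. ∎
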